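# A RESTRICTED ADDITIVE SCHWARZ METHOD WITH OPTIMAL COMMUNICATION FOR GRID COMPLEMENTARITY PROBLEMS ON A FIXED DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

### Abstract

We study how many bits overlapping subdomains must exchange to solve an elliptic nonlinear complementarity problem on a uniform grid in a cube of dimension $d\ge2$. Each processor holds the data of its overlapping subdomain, local problems are solved exactly, and a bound on the solution is known. For a fixed number of subdomains and a fixed relative overlap, a restricted additive Schwarz method with short messages reaches accuracy $\varepsilon$ in the max norm with $O(\log^d(1/\varepsilon))$ bits in total. The bound is independent of the mesh, the obstacle and the monotone source term, and it requires no regularity of the uniformly elliptic coefficients. On fine meshes every method needs this order of bits, even for the Poisson equation. Our lower bound also shows that communication is unbounded if the relative overlap tends to zero. The same order is obtained in the mean square norm for coercive systems of variational inequalities, by a protocol that uses exhaustive local search.

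*Mathematics subject classification:* 65N55, 65K15, 68Q11.

*Key words:* Nonlinear complementarity problem, Restricted additive Schwarz method, Communication complexity, Mesh independence, Weighted max norm.

## 1. Introduction

Let $S=\{1,\dots,N\}^d$, $d\ge2$, be a uniform grid, with the mesh width taken as the unit of length. Our subject is the nonlinear complementarity problem (NCP) for $u\in R^S$,

$$u\ge\phi,\qquad F(u)\ge0,\qquad (u-\phi)^TF(u)=0, \tag{1.1}$$

where $u=0$ outside $S$ and

$$F(u)(x)=(Au)(x)+f_x(u(x)),\qquad (Au)(x)=\sum_{y\sim x}a_{xy}(u(x)-u(y)).$$

The sum runs over the $2d$ neighbours of $x$, the coefficients satisfy $a_{xy}=a_{yx}\in[1,\Lambda]$, and each $f_x$ is continuous and nondecreasing. The data may vary arbitrarily from node to node. Obstacle problems with nonlinear source terms in heterogeneous media lead to (1.1).

Cai and Sarkis [4] introduced the restricted additive Schwarz method (RAS), which needs less communication than the additive Schwarz method. Frommer and Szyld [8] analysed it for $M$-matrices. Xu, Huang, Xie and Sun [18] proved its convergence for (1.1) and observed iteration counts that do not grow under refinement. They named mesh independence and other variational inequalities as topics for further work. Mesh-independent iteration counts are known for several related Schwarz methods, see [2, 14]. Such results do not make the communication mesh-independent, because every iteration sends a number for every interface node. The general bounds for distributed convex optimization [15] also grow with the number of unknowns.

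For linear equations, local solutions can be approximated to accuracy $\varepsilon$ from spaces of dimension polylogarithmic in $1/\varepsilon$ [1, 3, 13]. The sharp dimension $\log^{d-1}(1/\varepsilon)$ was recently obtained by Hauck, Ma and Peterseim [10]. This approach is not available for (1.1): a moving free boundary forces the dimension to grow like a power of $1/\varepsilon$ (Remark 3.1).

We show that, measured in bits, the NCP on a fixed decomposition is nevertheless no harder than the Poisson equation. Let the subdomains be cubes of side $H$, enlarged by $\delta<H$ layers. Let the solution be bounded by $1$, let $\varepsilon=2^{-L}$ with $L$ a positive integer, and put

$$\Phi=L\,\min\Big\{H,\ \frac{LH}{\delta+1}\Big\}^{d-1}. \tag{1.2}$$

With exact local computation, and with constants $c,C,p$ depending only on $d$ and $\Lambda$, we prove the following.

1. For $\delta\ge4$, an RAS method solves (1.1) to accuracy $\varepsilon$ with at most $C\Phi+C(N/\delta)^pL$ bits per processor. The second term can be dropped if every $f_x$ has slope at least $(\delta+1)^{-2}$.
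2. For $L\ge L_0(d)$, every method, deterministic or randomized, needs $c\Phi$ bits per processor.
3. For $\delta\ge8$, coercive systems with pointwise monotone constraints can be solved to mean square accuracy $\varepsilon$ with $C\Phi+C'L$ bits per processor. Here $C'$ depends on $N/\delta$, both constants depend on the size of the system, and the local work is not bounded.

Thus, for bounded $N/\delta$, the optimal number of bits has order $L\min\{H,L\}^{d-1}$. On fine meshes this is $\log^d(1/\varepsilon)$.

In our method the receiver keeps an earlier solution of its own nonlinear problem and takes the fine structure of the boundary data from it. Its neighbours send only a few binary digits of cell averages. Each halving of the error uses up a thin layer of the overlap.

Several ingredients are borrowed. Caccioppoli inequalities on nested domains are the basis of [1, 3, 13]. The control of a difference of nonlinear solutions by finitely many functionals comes from dissipative dynamics [7, 12]. Sending residues is a form of coding with side information [17], and decreasing quantization steps are used in [15]. Our weight is of the type used in [8, 18], and the lower bound is a volume argument in the manner of [11].

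Section 2 describes the model and the algorithm, and Section 3 proves the upper bounds. Section 4 gives the lower bound and its consequences for the overlap. Systems are treated in Section 5, and Section 6 concludes.

## 2. Restricted Additive Schwarz Method with Short Messages

Distances are measured in the $\ell^\infty$ metric, and $B(x,R)$ is the set of nodes of $Z^d$ within distance $R$ of $x$. For $D\subset Z^d$, let $\partial D$ be the set of nodes outside $D$ that have a neighbour in $D$, and let $\bar D=D\cup\partial D$. We put $a_{xy}=1$ on edges that do not touch $S$, so that $A$ acts on all functions on $Z^d$.

Let $H$ be a power of two and let $N/H\ge2$ be an integer. Partition $S$ into cubes $S_{i,0}$, $i=1,\dots,m$, of side $H$. For integers $\rho\ge0$ define

$$D_{i,\rho}=\{x\in Z^d:\operatorname{dist}(x,S_{i,0})\le\rho\},\qquad S_{i,\rho}=D_{i,\rho}\cap S.$$

We call $v$ a *local solution on* $D$ if $v=0$ outside $S$ and $\min\{v-\phi,F(v)\}=0$ on $D\cap S$. For given values on $\partial D\cap S$ a local solution exists and is unique on $D$, since it minimizes a strongly convex function over a closed convex set. The solution of (1.1) is denoted by $\bar u$. We assume $\|\bar u\|_\infty\le1$; any known bound can be scaled to this one.

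**Definition 2.1.** In a *method with overlap* $\delta$, processor $i$ is given $d,\Lambda,N,H,\delta,L$ and the data $a_{xy},\phi(x),f_x$ for $x\in S_{i,\delta}$. Local computation is exact and is not counted. The output of a processor is a function of its data, of the string of bits it has received and, for a randomized method, of shared random numbers. The method has *accuracy* $\varepsilon$ if each processor $i$ outputs $\bar u$ on $S_{i,0}$ with max norm error at most $\varepsilon$.

For a power of two $s$, the *cells of side* $s$ are the translates of $\{1,\dots,s\}^d$ by $sZ^d$. If $s\le H$, each cell in $S$ lies in one $S_{j,0}$, and processor $j$ is its *owner*. We write $v_K$ for the mean of $v$ over a cell $K$. The function $Q_sv$ equals $v_K$ on each cell $K$.

**Definition 2.2.** Suppose that each processor $i$ holds a function $v_i$ and the part on $S_{i,0}$ of a global vector $w$. The *exchange* $E(\rho,s,\tau,b)$ consists of the following operations for all $i$.

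(i) For each cell $K$ of side $s$ that meets $\partial D_{i,\rho}\cap S$, the owner rounds $w_K/\tau$ to a nearest integer. It sends the residue modulo $2^b$ to processor $i$, which takes $b$ bits.

(ii) Processor $i$ takes the integer $n_K$ of this residue class that is nearest to $(v_i)_K/\tau$.

(iii) Processor $i$ computes the local solution $y_i$ on $D_{i,\rho}$ with boundary values

$$y_i=v_i-(v_i)_K+\tau n_K\quad\text{on }K\cap\partial D_{i,\rho}. \tag{2.1}$$

Let $4\le\delta<H$ and put

$$t=\lfloor\delta/(4L)\rfloor,\qquad \delta_k=\delta-2kt,\qquad \rho=\lfloor\delta/4\rfloor. \tag{2.2}$$

Then $\delta_k\ge\delta/2\ge2\rho$ for $k\le L$. The remaining parameters $s,\sigma,\kappa,b,J$ are fixed in the proof of Theorem 3.1. They depend only on $d,\Lambda,N,\delta,L$.

**Algorithm 2.1 (RAS with Short Messages).** Let $v_i$ be the local solution on $D_{i,\delta}$ with zero boundary values. For $k=0,\dots,L-1$, put $r=2^{-k}$ and perform three substeps.

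*Substep 1 (restriction):* Set $w=v_i$ on $S_{i,0}$ for every $i$.

*Substep 2 (RAS sweeps):* Repeat $J$ times: perform $E(\rho,\sigma,\kappa r/16,b)$ and set $w=y_i$ on $S_{i,0}$. The functions $v_i$ are not changed.

*Substep 3 (update):* Perform $E(\delta_k-t,s,r/4,4)$ and set $v_i=y_i$.

At the end, processor $i$ outputs $v_i$ on $S_{i,0}$.

With $\sigma=1$ and no rounding, Substep 2 is the RAS iteration of [18] on the subdomains $S_{i,\rho}$. The local solver is the same as there; only the boundary values differ.

## 3. Global Convergence and Communication Cost

Unless stated otherwise, positive constants $c,C$ depend only on $d$ and $\Lambda$. A function $z$ is *harmonic* in $D$ if $Az=0$ there. For finite $D$, let $P_Dg$ be the function that is harmonic in $D$ and equals $g$ outside $D$. By the maximum principle, $P_D$ preserves order. We write

$$\mathcal E(v,z)=\sum_{\text{edges }xy}a_{xy}(v(x)-v(y))(z(x)-z(y)),\qquad \mathcal E(v)=\mathcal E(v,v).$$

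For finitely supported $\zeta$, expansion on each edge gives

$$\mathcal E(\zeta e)=\sum_x\zeta^2e\,Ae+\sum_{\text{edges }xy}a_{xy}e(x)e(y)(\zeta(x)-\zeta(y))^2. \tag{3.1}$$

The first lemma is essentially [18, Lemma 3.6].

**Lemma 3.1.** *Let $y,z$ be local solutions on a finite set $D$ and let $e=y-z$. Then $e\,Ae\le0$ and $A|e|\le0$ on $D$. In particular, $|e|\le P_D|e|$.*

*Proof.* If $e(x)>0$, then $x\in S$ and $y(x)>\phi(x)$, so $F(y)(x)=0\le F(z)(x)$. Since $f_x$ is nondecreasing, $A|e|(x)\le Ae(x)\le0$. The case $e(x)<0$ is symmetric. If $e(x)=0$, both inequalities are immediate. $\square$

The next lemma collects known facts on uniformly elliptic conductances on $Z^d$. Part (i) is the Harnack inequality of [5], and (ii) is its usual consequence. Part (iii) is the mean exit time estimate, which follows from the Gaussian bounds of [6]; see [9].

**Lemma 3.2.** *There is $\alpha_0=\alpha_0(d,\Lambda)>0$ such that the following hold for $R\ge1$.*

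(i) *If $z\ge0$ is harmonic in $B(x,2R)$, then $\max_{B(x,R)}z\le C\min_{B(x,R)}z$.*

(ii) *If $|z|\le1$ and $z$ is harmonic in $B(x,R)$, then $|z(y)-z(x)|\le C(\operatorname{dist}(x,y)/R)^{\alpha_0}$.*

(iii) *If $A\omega=1$ in $B(x,R)$ and $\omega=0$ outside, then $0\le\omega\le CR^2$ and $\omega(x)\ge cR^2$.*

The main estimate says that oscillations of an error within the boundary cells have little influence in the interior. It needs no continuity of the error, which would not be available for rough obstacles.

**Lemma 3.3.** *There are $C_0\ge1$ and $\alpha>0$, depending only on $d$ and $\Lambda$, with the following property. Let $D$ be a cube, $t$ a positive integer, and $s\le t$ a power of two. Suppose that $|e|\le1$ and $e\,Ae\le t^{-2}$ at all nodes within distance $t$ of $D$. Then*

$$P_D|e-Q_se|(x)\le C_0(s/t)^\alpha\qquad\text{whenever }\operatorname{dist}(x,Z^d\setminus D)\ge t.$$

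*Proof.* Since $|e-Q_se|\le2$ on $\partial D$, we may assume $t\ge64s$. Call $\operatorname{dist}(y,Z^d\setminus D)$ the *depth* of $y$. By the maximum principle it suffices to treat a node $x$ of depth exactly $t$.

There is a lattice hyperplane $\Pi$, parallel to a face of $D$ and disjoint from $D$, at distance $t$ from $x$. Let $x_0$ be the projection of $x$ onto $\Pi$, and let $B=B(x_0,R)$, where $R\ge t$ is chosen below.

For each cell $K$ that meets $\partial D\cap B$, let $K^*$ be the set of nodes within distance $s$ of $K$. Summing over these cells, define

$$\psi=\sum_K\big(1-\operatorname{dist}(\cdot,K)/s\big)_+\,|e-e_K|.$$

On $\partial D$ we have $|e-Q_se|\le\psi+2\cdot\mathbf 1_{Z^d\setminus B}$. We estimate the harmonic extensions of the two terms separately.

*Step 1: the distant boundary.* Let $z_0$ vanish on $\Pi$. On the side of $\Pi$ that contains $D$, let it be harmonic in $B$ and equal to $1$ outside $B$. The maximum principle in $D\cap B$ gives $P_D\mathbf 1_{Z^d\setminus B}(x)\le z_0(x)$.

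Reflect the coefficients evenly and $z_0$ oddly across $\Pi$. The resulting function is harmonic in all of $B$ and vanishes at $x_0$. Lemma 3.2(ii) yields

$$P_D\mathbf 1_{Z^d\setminus B}(x)\le C(t/R)^{\alpha_0}. \tag{3.2}$$

*Step 2: the energy of $\psi$.* Let $\zeta=(1-2\operatorname{dist}(\cdot,\bigcup K^*)/t)_+$. Its support and the neighbouring nodes lie in $B(x_0,2R)$ and within distance $t$ of $D$. The cubes $K^*$ have bounded overlap, and $\zeta=1$ on them. The Poincaré inequality on each $K^*$, followed by (3.1), gives

$$\mathcal E(\psi)\le C\,\mathcal E(\zeta e)\le CR^dt^{-2}. \tag{3.3}$$

*Step 3: a dual problem.* Let $B'=B(x,t/4)$. Define $G$ by $AG=\mathbf 1_{B'}$ in $D$ and $G=0$ outside $D$. For an integer $l\ge1$, let $I(l)$ be the part of $\mathcal E(G)$ carried by the edges whose endpoints both have depth at most $l$. Summation along segments perpendicular to the faces of $D$ gives

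$$\sum_{\text{depth}\le l}G^2\le Cl^2I(l). \tag{3.4}$$

Taking $l=2t$, we get $\mathcal E(G)=\sum_{B'}G\le Ct^{d/2+1}\mathcal E(G)^{1/2}$. Hence $\mathcal E(G)\le Ct^{d+2}$.

We now use hole filling [16]. For $l\le t/4$, let $\chi$ equal $1$ at depth $\le l$, vanish at depth $\ge2l$, and be linear in the depth in between. Since $\chi=0$ on $B'$, we have $\mathcal E(G,\chi G)=0$. The product rule, the Cauchy–Schwarz inequality and (3.4) give

$$I(l)\le Cl^{-1}\big(I(2l)-I(l)\big)^{1/2}\Big(\sum_{\text{depth}\le2l}G^2\Big)^{1/2}\le C\big(I(2l)-I(l)\big)^{1/2}I(2l)^{1/2}.$$

Therefore $I(l)\le2^{-\beta}I(2l)$ for some $\beta=\beta(d,\Lambda)>0$. By iteration,

$$I(2s)\le C(s/t)^\beta t^{d+2}. \tag{3.5}$$

*Step 4: the nearby boundary.* Put $z=P_D\psi\ge0$. We have $\psi=0$ on $B'$, $z=\psi$ outside $D$, and $\mathcal E(G,z)=0$. Hence

$$\sum_{B'}z=\mathcal E(G,z-\psi)=-\mathcal E(G,\psi)\le I(2s)^{1/2}\mathcal E(\psi)^{1/2},$$

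because all nodes of the cubes $K^*$ have depth at most $2s$. By Lemma 3.2(i), (3.3) and (3.5),

$$z(x)\le Ct^{-d}\sum_{B'}z\le C(R/t)^{d/2}(s/t)^{\beta/2}.$$

Choose $R=t(t/s)^{\beta/(2d)}$. Together with (3.2), this proves the lemma with $\alpha=\min\{\beta/4,\alpha_0\beta/(2d)\}$. $\square$

For $t\ge0$ and $0<\theta<1$, let $s(t,\theta)$ be the largest power of two not exceeding $\max\{1,(\theta/C_0)^{1/\alpha}t\}$. For $s=s(t,\theta)$, either $Q_s$ is the identity, or $s\le t$ and the bound in Lemma 3.3 is at most $\theta$.

**Lemma 3.4.** *Let $0\le t\le\rho$ be integers with $\rho+t\le\delta$, and let $s=s(t,\theta)$. Suppose that $v_i$ is a local solution on $D_{i,\rho+t}$ with $|v_i-\bar u|\le r$ on $\bar D_{i,\rho+t}$, and that*

$$r+\|w-\bar u\|_\infty\le(2^{b-1}-1)\tau. \tag{3.6}$$

*Then the result of $E(\rho,s,\tau,b)$ satisfies*

$$|y_i-\bar u|\le P_{D_{i,\rho}}Q_s|w-\bar u|+\tau/2+\theta r\qquad\text{on }\bar D_{i,\rho-t}.$$

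*Proof.* The cells used in the exchange lie in $\bar D_{i,\rho+t}$. By (3.6), the integer computed by the owner differs from $(v_i)_K/\tau$ by less than $2^{b-1}$. It therefore equals $n_K$, and $|\tau n_K-w_K|\le\tau/2$.

Put $e=v_i-\bar u$. On $K\cap\partial D_{i,\rho}$, formula (2.1) reads

$$y_i-\bar u=(e-e_K)+(w-\bar u)_K+(\tau n_K-w_K).$$

Outside $S$ we have $y_i-\bar u=0$. Thus

$$|y_i-\bar u|\le Q_s|w-\bar u|+\tau/2+|e-Q_se|\qquad\text{on }\partial D_{i,\rho}. \tag{3.7}$$

Apply Lemma 3.1 to $y_i-\bar u$. If $s=1$, the last term of (3.7) vanishes. Otherwise Lemma 3.3 applies to $e/r$, since $e\,Ae\le0$ on $D_{i,\rho+t}$. $\square$

**Theorem 3.1.** *Let $4\le\delta<H$ and $\|\bar u\|_\infty\le1$. With the parameters chosen below, Algorithm 2.1 has accuracy $2^{-L}$. Each processor solves at most $C(N/\delta)^2L$ local problems, and it sends and receives at most*

$$C\Phi+C(N/\delta)^pL$$

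*bits. The constants $C$ and $p$ depend only on $d$ and $\Lambda$.*

*Proof.* We first construct a weight. Let $A\omega=1$ in $B(0,3N)$ and $\omega=0$ outside. Put $W=\omega/(CN^2)$, with $C\ge1$ so large that $W\le1$. Then $W\,AW\le\rho^{-2}$ on $B(0,3N)$.

For $x\in S$, compare $\omega$ with the function of Lemma 3.2(iii) for $B(x,N)$. For $x\in S_{i,0}$, compare $\omega-P_{D_{i,\rho}}\omega$ with the function for $B(x,\rho)$. This gives constants $c_1,c_2\in(0,1)$ such that

$$W\ge c_1\ \text{ on }S,\qquad P_{D_{i,\rho}}W\le W-2\kappa\ \text{ on }S_{i,0},\qquad \kappa:=c_2(\delta/N)^2. \tag{3.8}$$

Set $s=s(t,1/4)$, $\sigma=s(\rho,\kappa/32)$ and $\lambda_j=(1-\kappa)^j/c_1$. Let $J$ be the least integer with $\lambda_J\le1/8$. Let $b$ be the least integer with $2^{b-1}-1\ge16(1+1/c_1)/\kappa$.

We prove by induction that, at the start of step $k$, with $r=2^{-k}$,

$$v_i\text{ is a local solution on }D_{i,\delta_k},\qquad |v_i-\bar u|\le r\ \text{ on }\bar D_{i,\delta_k}. \tag{3.9}$$

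For $k=0$ this follows from Lemma 3.1. Assume (3.9), and let $w^j$ be the vector $w$ after $j$ sweeps. We claim that

$$|w^j-\bar u|\le\lambda_jrW,\qquad 0\le j\le J. \tag{3.10}$$

This holds for $j=0$ by (3.8). Suppose that it holds for some $j<J$. Then (3.6) is satisfied by the choice of $b$. Lemma 3.3 applied to $W$, and the choice of $\sigma$, give $P_{D_{i,\rho}}|W-Q_\sigma W|\le\kappa/32$ on $S_{i,0}$. Lemma 3.4, with $\rho$ in place of $t$, now gives on $S_{i,0}$

$$|w^{j+1}-\bar u|\le\lambda_jr\Big(W-2\kappa+\frac{\kappa}{32}\Big)+\frac{\kappa r}{16}\le\lambda_jr(W-\kappa)\le\lambda_{j+1}rW.$$

Here we used $\lambda_j>1/8$ and $W\le1$. This proves (3.10), and so $\|w^J-\bar u\|_\infty\le r/8$.

In Substep 3, condition (3.6) holds because $9r/8\le7r/4$. Lemma 3.4, with $\delta_k-t$ in place of $\rho$, gives

$$|y_i-\bar u|\le r/8+r/8+r/4=r/2\qquad\text{on }\bar D_{i,\delta_{k+1}}.$$

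Thus (3.9) holds for $k+1$. The case $k=L$ is the stated accuracy.

It remains to count. We have $J\le C/\kappa$, which bounds the number of local problems. An exchange with cells of side $s$ involves at most $C(H/s)^{d-1}$ cells per processor. Since $s\ge c\max\{1,(\delta+1)/L\}$, the $L$ updates cost at most $C\Phi$ bits. Since $\sigma\ge c\kappa^{1/\alpha}\delta$ and $b\le C\log(2/\kappa)$, the sweeps cost at most

$$CLJb\,(H/\sigma)^{d-1}\le C(N/\delta)^pL$$

bits. $\square$

The second term disappears when the source term is sufficiently monotone, as in an implicit time step of length at most $(\delta+1)^2$.

**Theorem 3.2.** *Assume in addition that $\xi\mapsto f_x(\xi)-\mu\xi$ is nondecreasing for every $x$, where $\mu=(\delta+1)^{-2}$. Then, with suitable parameters, Algorithm 2.1 has accuracy $2^{-L}$ and needs at most $CL$ local problems and $C\Phi$ bits per processor, for any number of subdomains.*

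*Proof.* The proof of Lemma 3.1 now gives $(A+\mu)|e|\le0$. Let $z$ solve $(A+\mu)z=0$ in $D_{i,\rho}$, with $z=1$ outside. By (3.7) and the maximum principle for $A+\mu$, the first term of the bound in Lemma 3.4 may be replaced by $z\|w-\bar u\|_\infty$.

For $x\in S_{i,0}$, take $\omega$ from Lemma 3.2(iii) for $B(x,\rho)$, and put $\gamma=\mu/(1+\mu\max\omega)\ge c\mu$. Then $(A+\mu)(1-\gamma\omega)\ge0$ in $B(x,\rho)$. Hence $z(x)\le1-\gamma\omega(x)\le1-2\kappa$ with $\kappa=\kappa(d,\Lambda)>0$.

Repeat the preceding proof with this $\kappa$, with $W\equiv1$ and with $c_1=1$. Now $J,b\le C$ and $\sigma\ge c\delta$. The sweeps therefore cost at most $CL(H/\delta)^{d-1}\le C\Phi$ bits. $\square$

**Remark 3.1.** Linear approximation spaces for the local solutions are much larger than these messages. Let $\bar D_{i,\delta}\subset S$, $a_{xy}=1$, $\phi=0$ and $f_x\equiv1/(2H^2)$. As $j$ runs over the first coordinates of $S_{i,0}$, the functions

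$$(x_1-j)_+(x_1-j+1)_+/(4H^2)$$

give local solutions on $D_{i,\delta}$ that are bounded by $1$ on $\bar D_{i,\delta}$. Let $1\le n\le H/8$. Third differences in $j$, with step $\lfloor H/(8n)\rfloor$, produce $n+1$ functions on $S_{i,0}$ with disjoint supports and height at least $cn^{-2}$. A strictly diagonally dominant matrix is nonsingular, so every $n$-dimensional space has max norm error at least $cn^{-3}$ on this family.

## 4. The Effect of Overlap on Communication

We now show that no method can avoid the term $\Phi$. Fix $i$. After a reflection, we may assume that the largest first coordinate $\ell$ in $S_{i,0}$ satisfies $H\le\ell\le N-H$. Let

$$Z_i=\{x\in S_{i,0}:\ x_1\ge\ell-\delta\}.$$

**Theorem 4.1.** *There are $L_0$ and $c>0$, depending only on $d$, with the following property. Let $0\le\delta<H$, $L\ge L_0$ and $\mu\in\{0,(\delta+1)^{-2}\}$. Consider the problems (1.1) with $a_{xy}=1$, $\phi=-2$, $f_x$ affine of slope $\mu$, and $\|\bar u\|_\infty\le1$.*

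*Suppose that, on each of them, a method with overlap $\delta$ lets processor $i$ find $\bar u$ on $Z_i$ with root mean square error at most $2^{-L}$, with probability at least $1/2$. Then processor $i$ receives at least $c\Phi$ bits in the worst case.*

*Proof.* Let $L\ge40d$ and $s=\lceil40d(\delta+1)/L\rceil$, so that $s\le H$. The cross section of $S_{i,0}$ in the variables $x_2,\dots,x_d$ contains $n=\lfloor H/s\rfloor^{d-1}$ disjoint cubes of side $s$. Note that $nL\ge c\Phi$.

On the $l$th cube, in local coordinates $1\le j_k\le s$, let $\psi_l=\prod_k\sin(\pi j_k/(s+1))$. Extend $\psi_l$ by zero. These functions are orthogonal, and $\|\psi_l\|^2=((s+1)/2)^{d-1}$.

For $\xi\in[-1,1]^n$, put $g=\sum_l\xi_l\psi_l$ and $\ell'=\ell+\delta+1\le N$. Let $u_\xi$ equal $g$ on the layer $x_1=\ell'$, solve $(A+\mu)u_\xi=0$ at the nodes of $S$ with $x_1<\ell'$, and vanish elsewhere. Then $|u_\xi|\le1$, and $u_\xi$ solves (1.1) with

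$$f_x(v)=\mu v-((A+\mu)u_\xi)(x).$$

The data of processor $i$ do not depend on $\xi$.

Let $A'$ be the positive Dirichlet Laplacian on $\{1,\dots,N\}^{d-1}$. By separation of variables, the average of $u_\xi$ over the layers $\ell-\delta\le x_1\le\ell$ is $\varphi(A')g$, where

$$\varphi(\lambda)=\frac1{\delta+1}\sum_{j=\ell-\delta}^{\ell}\frac{\sinh j\gamma}{\sinh\ell'\gamma},\qquad 2\cosh\gamma-2=\lambda+\mu.$$

The $j$th quotient is at least $(j/\ell')e^{-(\ell'-j)\gamma}$. The mean of $j/\ell'$ is at least $1/4$, and $\gamma\le\sqrt\lambda+1/(\delta+1)$. Hence

$$\varphi(\lambda)\ge c\,e^{-2(\delta+1)\sqrt\lambda}.$$

Each edge touches at most two of the cubes, so $(g,A'g)\le2d\pi^2s^{-2}\|g\|^2$. At least half of $\|g\|^2$ therefore belongs to eigenvalues $\lambda\le4d\pi^2s^{-2}$. By the choice of $s$,

$$(g,\varphi(A')g)\ge c\,2^{-L/2}\|g\|^2.$$

Thus all eigenvalues of the symmetric matrix $T_{lk}=(\psi_l,\varphi(A')\psi_k)/\|\psi_1\|^2$ are at least $c2^{-L/2}$.

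Consider an output that is correct for $u_\xi$. Average it over the layers of $Z_i$ and project onto the $\psi_l$. By Bessel's inequality, this determines $T\xi$ up to a Euclidean error

$$2^{-L}H^{(d-1)/2}/\|\psi_1\|\le C2^{-L}\sqrt n.$$

All $\xi$ for which a given output is correct therefore lie in one ball of radius $C2^{-L/2}\sqrt n$. If $\xi$ is uniform in $[-1,1]^n$, this ball has probability at most $(C2^{-L/2})^n\le2^{-nL/4}$, provided $L_0$ is large.

Suppose that processor $i$ never receives more than $b$ bits. For each value of the random numbers it then has fewer than $2^{b+1}$ possible outputs. Hence $2^{b+1-nL/4}\ge1/2$, which gives $b\ge nL/4-2\ge c\Phi$. $\square$

Let $\mathcal B$ be the least worst-case number of bits per processor, sent and received, with which accuracy $2^{-L}$ can be achieved for (1.1) when $\|\bar u\|_\infty\le1$. Theorems 3.1, 3.2 and 4.1 give the following.

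**Corollary 4.1.** *Let $4\le\delta<H$ and $L\ge L_0$.*

(i) *If $N/\delta$ is bounded, then $\mathcal B\asymp L\min\{H,L\}^{d-1}$, with constants depending on $d$, $\Lambda$ and this bound.*

(ii) *If $\Phi\ge(N/\delta)^pL$, or if only the problems of Theorem 3.2 are admitted, then $\mathcal B\asymp\Phi$, with constants depending only on $d$ and $\Lambda$.*

(iii) *For fixed $m$ and $L$, the quantity $\mathcal B$ stays bounded under mesh refinement if and only if $\delta/H$ stays bounded away from zero.*

*In cases* (i) *and* (ii)*, Algorithm 2.1 attains the optimal order.*

## 5. Systems of Variational Inequalities

The order $\Phi$ does not depend on the maximum principle. Let $u$ take values in $R^\nu$ and vanish outside $S$. Let $\nabla u(x)$ list the differences of $u$ along the edges of the unit cube $x+\{0,1\}^d$. We write $\|\cdot\|_D$ for the Euclidean norm over the nodes of $D$ or, for gradients, over the unit cubes contained in $D$.

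Define $A$ by

$$(Au,w)=a(u,w)=\sum_xA_x\nabla u(x)\cdot\nabla w(x).$$

We assume that $|A_x|\le\Lambda$, and that $a(w,w)\ge\Lambda^{-1}\|\nabla w\|^2$ for all $w$ vanishing outside $S$. Symmetry is not required. Given maximal monotone operators $\mathcal M_x$ on $R^\nu$, consider

$$0\in(Au)(x)+\mathcal M_x(u(x)),\qquad x\in S. \tag{5.1}$$

This problem has a unique solution $\bar u$. It includes (1.1). By Korn's inequality, it also includes multilinear finite elements for elasticity with nodal convex constraints.

The data at $x$ are $\mathcal M_x$ and the matrices of the unit cubes containing $x$. Local solutions are defined as before. In this section $C$ may also depend on $\nu$, and $C'$ may depend in addition on an upper bound for $N/\delta$.

**Lemma 5.1.** *Let $e$ be a difference of local solutions on $D$. Let $\zeta\ge0$ be supported in $D$ and vary by at most $1/t$ on each unit cube. Let $Y$ contain all unit cubes on which $\zeta$ is not constant. Then*

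$$a(e,\zeta e)\le0,\qquad \|\nabla(\zeta e)\|\le Ct^{-1}\|e\|_Y.$$

*Proof.* Monotonicity gives $e\cdot Ae\le0$ on $D$. Hence $a(e,\zeta e)\le0$ and $a(e,\zeta^2e)\le0$. If $\bar\zeta$ is the maximum of $\zeta$ on a unit cube, then on that cube

$$\bar\zeta\,\nabla e=\nabla(\zeta e)+O(t^{-1}|e|),\qquad \nabla(\zeta^2e)=\bar\zeta\,\big(\nabla(\zeta e)+O(t^{-1}|e|)\big).$$

The remainders vanish where $\zeta$ is constant. Insert these relations in $a(e,\zeta^2e)\le0$, and use coercivity and Young's inequality. $\square$

**Lemma 5.2.** *For $x\in Z^d$ and an integer $q\ge1$, there are cubes $B(x,2q)=U_0\supseteq\dots\supseteq U_L\supseteq B(x,q)$ with the following property. Put*

$$|e|_{x,k}=\|\nabla e\|_{U_k}+q^{-1}\|e\|_{B(x,q)}.$$

*For $k<L$, any set of local solutions on $B(x,3q)$ of $|\cdot|_{x,k}$-diameter at most $4r$ splits into at most $2^{C\min\{q,L\}^{d-1}}$ classes of $|\cdot|_{x,k+1}$-diameter at most $r/4$.*

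*Proof.* Let $\theta\in(0,1)$ be a constant to be fixed, and let $t=\lfloor q/L\rfloor$.

If $\theta t\ge1$, put $U_k=B(x,2q-kt)$ and $s=\lfloor\theta t\rfloor$. Let $Y$ consist of the outer $t+1$ layers of $U_k$. Cut $Y$ by a tensor product partition into $n$ boxes with sides between $s$ and $2s$.

If $\theta t<1$, put $U_k=B(x,2q)$ for all $k$ and reset $t=s=1$. Let $Y$ consist of the two outer layers, and let the $n$ boxes be single nodes.

In both cases, apply Lemma 5.1 with a cutoff that falls from $1$ to $0$ across $Y$. With the Friedrichs inequality, this gives for differences $e$ of local solutions

$$|e|_{x,k+1}\le Ct^{-1}\|e\|_Y. \tag{5.2}$$

Fix a member $z$ of the set, and define $\tau$ by $|Y|\tau^2=\theta^2t^2r^2$. Classify the members $y$ by the box means of $(y-z)/\tau$, rounded to integer vectors. By the Poincaré inequality on the boxes, two members of one class differ by at most $C\theta tr$ in $\|\cdot\|_Y$. The constants so far do not depend on $\theta$. By (5.2), we can fix $\theta$ so that each class has diameter at most $r/4$. Then $n\le C\min\{q,L\}^{d-1}$.

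To count the classes, let $e=y-z$. Since $d\ge2$, the boxes are connected through common faces; choose a spanning tree. The Poincaré inequality on adjacent boxes gives

$$\sum_{KK'\text{ in the tree}}|e_K-e_{K'}|^2\le Cs^{2-d}r^2\le Cn\tau^2.$$

The differences of the rounded means thus form an integer vector of dimension less than $\nu n$ and squared length at most $Cn$. There are at most $2^{Cn}$ such vectors.

Finally, the Poincaré inequality gives $\|e\|_{U_k}\le Cqr$. At the root of the tree we therefore have $|e_K|/\tau\le C(q/t)\sqrt n\le Cn^2$. So there are at most $2^{Cn}$ classes. $\square$

**Theorem 5.1.** *Let $8\le\delta<H$ and $\|\bar u\|_S\le N^{d/2}$. There is a deterministic method with overlap $\delta$ for (5.1) whose output $\tilde u$ satisfies $\|\tilde u-\bar u\|_S\le2^{-L}N^{d/2}$. Each processor sends and receives at most $C\Phi+C'L$ bits.*

*Proof.* Put $q=\lfloor\delta/8\rfloor$ and

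$$\Gamma_i=\{x\in S:\ 4q\le\operatorname{dist}(x,S_{i,0})\le5q\}.$$

Cover $\Gamma_i$ by at most $C(H/q)^{d-1}$ cubes $B(x,q)$ with centres $x\in\Gamma_i$. If such a centre lies in $S_{j,0}$, then processors $i$ and $j$ both know the data on $B(x,3q)\cap S$. They maintain a common local solution $z_x$ on $B(x,3q)$ such that, at the start of step $k$,

$$|z_x-\bar u|_{x,k}\le r:=2^{-k}r_0,\qquad r_0=CN^{d/2}/q. \tag{5.3}$$

All choices below are made by fixed rules. Initially $z_x$ is any local solution with $\|z_x\|_S\le N^{d/2}$. One exists, namely $\bar u$, and Lemma 5.1 gives (5.3). Step $k$, for $0\le k<L$, has three parts.

*Selection.* Let $X_i$ be the set of local solutions $y$ on $D_{i,5q}$ with $\|y-z_x\|_{B(x,q)}\le qr$ for all centres $x$ of processor $i$. Then $\bar u\in X_i$. By Lemma 5.1 and the Friedrichs inequality, every $y\in X_i$ satisfies

$$\|\nabla(y-\bar u)\|_{D_{i,4q}}+q^{-1}\|y-\bar u\|_{D_{i,4q}}\le C'r. \tag{5.4}$$

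Let $\eta\in(0,1)$, let $\sigma$ be the largest power of two not exceeding $\max\{1,\eta q\}$, and put $\tau=\eta qrN^{-d/2}$. The *label* of $y\in X_i$ is the list of rounded means $y_K/\tau$ over the cells of side $\sigma$ that meet $D_{i,3q}$.

The length of a label is bounded in terms of $\eta$ and $C'$. By (5.4), so is its distance from the label of $\bar u$. Fix an integer modulus greater than twice the latter bound. Each processor sends to all others the set of its labels, reduced by this modulus. The number of bits is bounded in terms of $\eta$ and $C'$.

All processors now select the same family of reduced labels, one for each $i$, that agree on common cells. Such a family exists, because $\bar u$ provides one. Processor $i$ picks $y_i\in X_i$ with the selected reduced label. By the choice of the modulus, the unreduced labels also agree on common cells. The Poincaré inequality on the cells and (5.4) give

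$$\|y_i-y_j\|_{D_{i,3q}\cap D_{j,3q}}\le C'\eta qr. \tag{5.5}$$

By Lemma 5.1, the gradient of $y_i-y_j$ has norm at most $C'\eta r$ on $D_{i,2q}\cap D_{j,2q}$.

*Error estimate.* Take a nonnegative partition of unity $\chi_i$ on $S$, with supports in $D_{i,q}$ and slopes at most $C/q$. Put $e_i=y_i-\bar u$ and $e=\sum_i\chi_ie_i$. Then $e-e_i=\sum_j\chi_j(y_j-y_i)$, and $a(e_i,\chi_ie_i)\le0$ by Lemma 5.1. The preceding estimates yield

$$\Lambda^{-1}\|\nabla e\|^2\le\sum_ia(e,\chi_ie_i)\le\sum_ia(e-e_i,\chi_ie_i)\le C'\eta r^2.$$

The Friedrichs inequality on $S$, (5.5) and Lemma 5.1 now give

$$q^{-1}\|e_i\|_{D_{i,3q}}+\|\nabla e_i\|_{D_{i,2q}}\le C'\sqrt\eta\,r,$$

with $C'$ independent of $\eta$. Fix $\eta$, depending only on $d,\Lambda,\nu$ and the bound for $N/\delta$, so small that

$$|y_j-\bar u|_{x,k}\le r/4\quad\text{for centres }x\in S_{j,0},\qquad \sum_i\|e_i\|_{S_{i,0}}^2\le4^{-k-1}N^d. \tag{5.6}$$

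*Update.* Let $x\in S_{j,0}$ be a centre of processor $i$. Both processors know the set of local solutions $y$ on $B(x,3q)$ with $|y-z_x|_{x,k}\le2r$. This set contains $y_j$. They split it as in Lemma 5.2, and processor $j$ sends the index of the class of $y_j$. Both replace $z_x$ by a fixed member of that class. By (5.6), the bound (5.3) then holds for $k+1$.

After step $L-1$, processor $i$ outputs $y_i$ on $S_{i,0}$, and (5.6) gives the accuracy. Each step costs at most

$$C(H/q)^{d-1}\min\{q,L\}^{d-1}+C'\le C\Phi/L+C'$$

bits per processor. $\square$

The order in Theorem 5.1 is optimal for bounded $N/\delta$. Indeed, its accuracy implies a root mean square error of at most $2^{-L}(N/\delta)^{d/2}$ on $Z_i$. For $L\ge\max\{2L_0+2,\ d\log_2(N/\delta)\}$, Theorem 4.1 therefore applies with $\lfloor L/2\rfloor$ in place of $L$ and gives the lower bound $c\Phi$.

## 6. Conclusion

For a fixed overlapping decomposition of a uniform grid, the total communication needed for (1.1) is bounded independently of the mesh. On fine meshes its exact order is $\log^d(1/\varepsilon)$, and an RAS method with the usual local problems attains it. Overlap proportional to the subdomain size is necessary for any mesh-independent bound. The same order holds in the mean square norm for the systems (5.1).

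Some questions remain. Outside the setting of Theorem 3.2, our upper bound contains a term that grows with $N/\delta$, and we do not know whether it can be removed. The analysis assumes exact local solutions. Its constants have not been optimized, and we report no numerical experiments. Finally, the method of Section 5 bounds only the communication, and a practical algorithm with the same bit count would be of interest.

## References

[1] I. Babuška, R. Lipton, Optimal local approximation spaces for generalized finite element methods with application to multiscale problems, *Multiscale Model. Simul.*, **9** (2011), 373–406.

[2] L. Badea, X.C. Tai, J.P. Wang, Convergence rate analysis of a multiplicative Schwarz method for variational inequalities, *SIAM J. Numer. Anal.*, **41** (2003), 1052–1073.

[3] M. Bebendorf, W. Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, *Numer. Math.*, **95** (2003), 1–28.

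[4] X.C. Cai, M. Sarkis, A restricted additive Schwarz preconditioner for general sparse linear systems, *SIAM J. Sci. Comput.*, **21** (1999), 792–797.

[5] T. Delmotte, Inégalité de Harnack elliptique sur les graphes, *Colloq. Math.*, **72** (1997), 19–37.

[6] T. Delmotte, Parabolic Harnack inequality and estimates of Markov chains on graphs, *Rev. Mat. Iberoamericana*, **15** (1999), 181–232.

[7] C. Foias, G. Prodi, Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2, *Rend. Sem. Mat. Univ. Padova*, **39** (1967), 1–34.

[8] A. Frommer, D.B. Szyld, An algebraic convergence theory for restricted additive Schwarz methods using weighted max norms, *SIAM J. Numer. Anal.*, **39** (2001), 463–479.

[9] A. Grigor'yan, A. Telcs, Harnack inequalities and sub-Gaussian estimates for random walks, *Math. Ann.*, **324** (2002), 521–556.

[10] M. Hauck, C. Ma, D. Peterseim, Local approximation of $A$-harmonic functions and the super-localization conjecture, arXiv:2610.25230, 2026.

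[11] A.N. Kolmogorov, V.M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, *Uspekhi Mat. Nauk*, **14**:2 (1959), 3–86.

[12] O.A. Ladyzhenskaya, On the finite-dimensionality of bounded invariant sets for the Navier–Stokes system and other dissipative systems, *Zap. Nauchn. Sem. LOMI*, **115** (1982), 137–155.

[13] C. Ma, A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs, arXiv:2311.08761, 2023.

[14] J. Park, Additive Schwarz methods for semilinear elliptic problems with convex energy functionals: Convergence rate independent of nonlinearity, arXiv:2308.09997, 2023.

[15] J.N. Tsitsiklis, Z.Q. Luo, Communication complexity of convex optimization, *J. Complexity*, **3** (1987), 231–243.

[16] K.O. Widman, Hölder continuity of solutions of elliptic systems, *Manuscripta Math.*, **5** (1971), 299–308.

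[17] A.D. Wyner, J. Ziv, The rate-distortion function for source coding with side information at the decoder, *IEEE Trans. Inform. Theory*, **22** (1976), 1–10.

[18] H.R. Xu, K.K. Huang, S.L. Xie, Z. Sun, Restricted additive Schwarz method for a kind of nonlinear complementarity problem, *J. Comput. Math.*, **32** (2014), 547–559.
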